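# Polynomial-size semidefinite approximations of convex envelopes for quadratic problems in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangian underestimator of a quadratic function over a region defined by quadratic constraints equals the convex envelope only under special conditions. We consider regions defined by the unit ball of $\mathbb R^n$ and further, possibly nonconvex, quadratic constraints, $K$ in all, whose Hessians and linear terms have norm at most one. For each fixed accuracy $\varepsilon$, we give one explicit semidefinite relaxation of size polynomial in $n$ and $K$ that serves all quadratic objectives with Hessian of norm at most one. The resulting underestimator lies below the convex envelope, and at most $\varepsilon$ below the envelope over the region obtained by relaxing each constraint by $\varepsilon$. For small fixed $\varepsilon$, the standard sum-of-squares underestimators need size $n^{\Omega(\log n)}$ to give the same guarantee on some instances with at most $n$ constraints. Finally, let $\varepsilon$ be small, $n\le K$, $\varepsilon^{-4}\le K\le e^{1/\varepsilon}$, and let all constraints but the ball be linear. Then the least worst-case size of such an objective-independent relaxation is $K^{1/\varepsilon^2}$, up to powers of $\log(1/\varepsilon)$ in the exponent. The lower bound uses a recent theorem of Kothari and Lin.

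**Keywords** Convex underestimators · Convex envelopes · Quadratic programming · Semidefinite extended formulations · Sums of squares

## 1 Introduction

Branch-and-bound methods for nonconvex problems compute their bounds by replacing nonconvex functions with convex underestimators, as in the α-BB approach [1]. The best replacement for a continuous function $f$ over a compact set $X$ is its convex envelope,

$$Conv_{f,X}(x)=\min\{\mathbb E f(y):\ y \text{ is a finitely valued random vector in } X,\ \mathbb E y=x\},\tag{1}$$

which is $+\infty$ outside the convex hull of $X$. To be used inside a larger relaxation, an underestimator should have a small conic description that is valid at all points at once.

Locatelli [2] derives such descriptions by optimizing over an enlarged class of underestimators and applying duality. For a quadratic function over quadratic constraints this gives the Lagrangian, or Shor, underestimator of [3]. It is shown in [2] to be the envelope in three structured cases, and further exactness conditions are given in [4]. For polynomial data, [2] asks whether an enlarged class can improve on the sum-of-squares underestimators of Laraki and Lasserre [5], and proves that adding sos-convex terms gains nothing. Two questions remain. How close to the envelope can a small semidefinite program come when the constraints have no special structure? Can some other enlargement do better than sums of squares?

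Known results answer these questions only in part. For $K$ concentric ellipsoids, the Shor relaxation is accurate within a factor $O(\log K)$ [6], which leads to the approximate S-lemma of [7]. For fixed $K$, with one constraint an ellipsoid, there is a polynomial-time algorithm for approximate minimization [8], but it does not provide a relaxation. Linear relaxations of polynomial size, with a tolerance on the constraints, exist under bounded treewidth [9].

The closest work comes from quantum information. Jeronimo, Wu and Xu [10] round symmetric tensors by finding a direction outside which the second-order part is small in spectral norm. Gay et al. [11] use a dimension-free bound for such tensors to show that exponentially many constraints on a pure state add no power to the class QMA. Relaxations based on tensors of order $r$ have size $n^{\Theta(r)}$, so they are not polynomial when $r$ grows with $K$. Certificates of fixed degree on many pieces are studied in [12].

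In this paper we answer both questions for $K$ quadratic constraints, one of which is the unit ball, with all Hessians and linear terms of norm at most one. Let $X_\varepsilon$ be the region obtained by relaxing every constraint by $\varepsilon$. We look for a convex function $U$ such that

$$Conv_{f,X_\varepsilon}(x)-\varepsilon\ \le\ U(x)\ \le\ Conv_{f,X}(x)\qquad\forall x\in\mathbb R^n.\tag{2}$$

Some tolerance on the constraints is to be expected, since it is NP-hard to decide whether $X$ is empty. Our contributions are the following.

- For each fixed $\varepsilon$, (2) is achieved by an explicit semidefinite program of size polynomial in $n$ and $K$. Its feasible set does not depend on $f$ (Theorem 2.1). Its dual is an approximate S-lemma with arbitrarily small additive error for any number of constraints (Proposition 2.1).
- On some instances the underestimators of [5], with or without sos-convex terms, need order $\Omega(\varepsilon^{-2}\log K)$ to achieve (2) (Theorem 3.1). The new underestimators are therefore superpolynomially smaller.
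- If all constraints but the ball are linear, the exponent of $K$ in our construction is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ (Theorem 2.2). For small $\varepsilon$ and $\varepsilon^{-4}\le K\le e^{1/\varepsilon}$, no objective-independent semidefinite relaxation improves this exponent by more than logarithmic factors (Theorem 3.2).

The construction rests on one observation. There is a fixed set of centers, of polynomial size, such that for every point $y$ in the ball and every $\Gamma\succeq 0$, some center is close to $y$ in the seminorm defined by $\Gamma$. This yields a disjunction whose pieces have a shape $\Gamma$ that can be left as a *variable* of the semidefinite program. Nesting these disjunctions to a depth that depends only on $\varepsilon$ suffices.

Several ingredients are borrowed. The centers come from the sketch of Charikar, Chen and Farach-Colton [13]. Reducing a covariance by conditioning, with the total variance as a potential, is the idea behind correlation rounding [14] and the measure decompositions of [15, 16]. The final rounding is a Hanson–Wright estimate [17]. The new step is to impose the effect of such conditioning through polynomially many matrix inequalities on second moments. The constants are large, and we make no claim of practical efficiency.

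The paper is structured as follows. In Sect. 2 we define the relaxation, prove the main theorem, and discuss its dual and two special cases. In Sect. 3 we prove the lower bounds. In Sect. 4 we state some open questions.

## 2 Quadratic problems

We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|$ the spectral norm, and by $\bullet$ the trace inner product. We consider

$$f(x)=\tfrac12x^\top Q_0x,\qquad g_i(x)=\tfrac12x^\top Q_ix+p_i^\top x-d_i,\qquad X_\varepsilon=\{x\in\mathbb R^n:\ g_i(x)\le\varepsilon,\ i=1,\dots,K\},$$

and $X=X_0$. Affine terms in $f$ are omitted, since they are simply added to the envelope.

**Assumption 2.1** We assume that:

- $g_1(x)=\frac12(|x|^2-1)$;
- $\|Q_i\|\le1$ for $i=0,\dots,K$, and $|p_i|\le1$ for $i=1,\dots,K$.

**Remark 2.1** If one constraint defines a full-dimensional ellipsoid, as in [2], Assumption 2.1 holds after an affine change of variables and a rescaling of each function. The tolerance on each constraint is then, up to an absolute constant, relative to its range over the ellipsoid. No convexity is required for $i\ge2$, and equations can be written as pairs of inequalities.

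**Definition 2.1** A convex set $\mathcal R$ of pairs $(x,Y)$, with $Y$ symmetric, is an *$\varepsilon$-tight relaxation* if:

(a) $(y,yy^\top)\in\mathcal R$ for all $y\in X$;

(b) $Conv_{f,X_\varepsilon}(x)\le\frac12Q_0\bullet Y+\varepsilon$ for all $(x,Y)\in\mathcal R$ and all $Q_0$ with $\|Q_0\|\le1$.

It has *size* $k$ if it is an affine image of an affine section of the cone of positive semidefinite matrices of order $k$.

For such a set, the function

$$U(x)=\inf\{\tfrac12Q_0\bullet Y:\ (x,Y)\in\mathcal R\}\tag{3}$$

is convex and satisfies (2), by (1). By the minimax theorem, (b) says that for each $(x,Y)\in\mathcal R$ there is a pair $(x,Y')$ in the convex hull of $\{(y,yy^\top):y\in X_\varepsilon\}$ with $Y'$ within $2\varepsilon$ of $Y$ in trace norm.

### 2.1 A fixed set of centers

We will use the estimate

$$\#\{z\in\mathbb Z^s:\ |z|^2\le4s\}\le\sum_{z\in\mathbb Z^s}e^{s-|z|^2/4}\le e^s(1+2\sqrt\pi)^s\le13^s.\tag{4}$$

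Let $s$ be a power of 4, and let $q$ be the least power of 2 with $q\ge\max\{n,2s\}$. Fix distinct elements $\theta_1,\dots,\theta_n$ of the field $\mathbb F_q$. Fix also a map $\psi$ from $\mathbb F_q$ to the signed unit vectors $\pm e_1,\dots,\pm e_s$ of $\mathbb R^s$ that takes each value equally often. For a polynomial $h$ over $\mathbb F_q$ of degree at most 3, let $S_h$ be the $s\times n$ matrix with columns $\psi(h(\theta_j))$. We define

$$V=\{s^{-1/2}S_h^\top z:\ \deg h\le3,\ z\in\mathbb Z^s,\ |z|^2\le4s\}.$$

The set $V$ consists of rational vectors and depends only on $n$ and $s$. By (4), it has at most $(4ns)^4\,13^s$ elements.

**Lemma 2.1** *Let $|y|\le1$. Then:*

(i) *for each $\Gamma\succeq0$ there is $v\in V$ with $(y-v)^\top\Gamma(y-v)\le\frac4s\operatorname{tr}\Gamma$;*

(ii) *there is a probability distribution $\pi_y$ on $V$ with $\sum_v\pi_y(v)(y-v)(y-v)^\top\preceq\frac4sI$.*

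*Proof* Choose $h$ uniformly at random and write $S=S_h$. The columns $a_1,\dots,a_n$ of $S$ are 4-wise independent and uniform on the signed unit vectors. In particular $\mathbb E\,S^\top S=I$.

For $j\ne l$ and $j'\ne l'$, the expectation of $(a_j^\top a_l)(a_{j'}^\top a_{l'})$ is $1/s$ if $\{j,l\}=\{j',l'\}$. Otherwise some index occurs exactly once, and the expectation is zero. The vector $u=(S^\top S-I)y$ has entries $u_j=\sum_{l\neq j}(a_j^\top a_l)y_l$, so

$$\mathbb E\,uu^\top=\tfrac1s\left(|y|^2I+yy^\top-2\operatorname{Diag}(y_1^2,\dots,y_n^2)\right)\preceq\tfrac2sI.$$

Given $h$, round each coordinate of $\sqrt s\,Sy$ to one of its two neighboring integers, independently and without bias. Call the result $z$, and let $v=s^{-1/2}S^\top z$. Each rounding error has variance at most $1/4$. Hence

$$\mathbb E\,(v-y)(v-y)^\top\preceq\mathbb E\,uu^\top+\tfrac1{4s}\mathbb E\,S^\top S\preceq\tfrac9{4s}I,\qquad\mathbb E|z|^2\le\tfrac54s.$$

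By Markov's inequality, the inequality in (i) fails with probability at most $9/16$, and $|z|^2>4s$ with probability at most $5/16$. Some outcome avoids both events, which proves (i). Part (ii) follows from (i) by the minimax theorem, applied to distributions on $V$ and matrices $\Gamma\succeq0$ of unit trace. □

### 2.2 Convex underestimators of polynomial size

Let $T\ge0$ be an integer. We consider the tree whose nodes are the words $w$ of length at most $T$ over the alphabet $V$. The root is the empty word $\emptyset$, the children of $w$ are the words $wv$, and the leaves have length $T$. With each node we associate a symmetric matrix variable

$$Z_w=\begin{pmatrix}Y_w&x_w\\x_w^\top&\lambda_w\end{pmatrix}.$$

We require $\lambda_\emptyset=1$. At each leaf we impose

$$Z_w\succeq0,\qquad\tfrac12Q_i\bullet Y_w+p_i^\top x_w\le d_i\lambda_w,\quad i=1,\dots,K.\tag{5}$$

At each internal node we impose

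$$Z_w=\sum_{v\in V}Z_{wv},\qquad\sum_{v\in V}\left(Y_{wv}-x_{wv}v^\top-vx_{wv}^\top+\lambda_{wv}vv^\top\right)\preceq\tfrac4s\lambda_wI.\tag{6}$$

Let $\mathcal R^{s,T}$ be the set of pairs $(x_\emptyset,Y_\emptyset)$ obtained in this way, and let $U^{s,T}$ be the corresponding function (3). The size of $\mathcal R^{s,T}$ is at most $(2n+K+1)(\#V)^T$.

By summation, (5) holds at all nodes. Thus a feasible tree can be truncated, and $U^{s,T}$ is nondecreasing in $T$. For $T=0$ we recover the Shor relaxation, that is, the underestimator of [2, Theorem 2.1].

In the rest of this section, $C$ denotes an absolute constant, $0<\varepsilon\le\frac12$, and

$$\eta=\frac\varepsilon8,\qquad\delta=\frac{\eta^2}{16\ln(5K)}.$$

Our main result is the following.

**Theorem 2.1** *Under Assumption 2.1, $\mathcal R^{s,T}$ is $\varepsilon$-tight whenever*

$$s\ge64\eta^{-2}\ln(5K),\qquad T\ge1+2\eta^{-1}\ln(1/\eta).$$

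*In particular, $U^{s,T}$ satisfies (2). For the least such $s$ and $T$, the size is at most*

$$n^{C\varepsilon^{-1}\ln(1/\varepsilon)}\,(2K)^{C\varepsilon^{-3}\ln(1/\varepsilon)}.$$

We need two lemmas. The first shows that a covariance matrix of small spectral norm can be replaced by two points, even if its trace is not small.

**Lemma 2.2** *Let $0\preceq F\preceq\delta I$ and $|\mu|^2+\operatorname{tr}F\le1$. There is $\xi\in\mathbb R^n$ such that, for both signs and for each $g\in\{f,g_1,\dots,g_K\}$ with Hessian $Q$,*

$$g(\mu\pm\xi)\le g(\mu)+\tfrac12Q\bullet F+\eta.$$

*Proof* Let $\xi=F^{1/2}\zeta$, where $\zeta$ is a standard Gaussian vector. Fix $g$ and a sign, and set $a=\pm F^{1/2}\nabla g(\mu)$ and $B=F^{1/2}QF^{1/2}$. Then

$$\Delta:=g(\mu\pm\xi)-g(\mu)-\tfrac12Q\bullet F=a^\top\zeta+\tfrac12(\zeta^\top B\zeta-\operatorname{tr}B).$$

We have $\|B\|\le\delta$ and

$$|a|^2+\tfrac12\operatorname{tr}B^2\le\delta\left((1+|\mu|)^2+\tfrac12\operatorname{tr}F\right)\le4\delta.$$

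Work in an eigenbasis of $B$, with eigenvalues $b_j$. For $0\le t\le1/(2\delta)$,

$$\ln\mathbb E\,e^{t\Delta}=\sum_j\left[\frac{t^2a_j^2}{2(1-tb_j)}-\frac{tb_j+\ln(1-tb_j)}2\right]\le t^2\left(|a|^2+\tfrac12\operatorname{tr}B^2\right)\le4\delta t^2,$$

where we used $-u-\ln(1-u)\le u^2$ for $|u|\le\frac12$. Taking $t=\eta/(8\delta)$ gives

$$\mathbb P(\Delta>\eta)\le e^{-\eta^2/(16\delta)}=\frac1{5K}.$$

There are $2(K+1)<5K$ choices of function and sign, so some outcome satisfies all the inequalities. □

A *flat decomposition* of $(x,Y)$ is a finitely valued random pair $(\mu,F)$, together with an event $G$, such that:

- $F\succeq0$, $|\mu|^2+\operatorname{tr}F\le1$, and $\mathbb E\mu=x$;
- $Y-\mathbb E[\mu\mu^\top+F]$ is positive semidefinite, with trace at most $\eta$;
- $\mathbb P(G)\ge1-\eta$, and on $G$ we have $F\preceq\delta I$ and $g_i(\mu)+\frac12Q_i\bullet F\le\eta/2$ for $i=1,\dots,K$.

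This notion does not involve $f$.

**Lemma 2.3** *If $(x,Y)$ has a flat decomposition, then $Conv_{f,X_\varepsilon}(x)\le\frac12Q_0\bullet Y+\varepsilon$ for every $Q_0$ with $\|Q_0\|\le1$.*

*Proof* Let $\varphi=f(\mu)+\frac12Q_0\bullet F$. Then $|\varphi|\le\frac12$ and $\mathbb E\varphi\le\frac12Q_0\bullet Y+\eta/2$. Since $\mathbb P(G)\ge1-\eta$ and $|\mu|\le1$,

$$\mathbb E[\varphi\mid G]\le\tfrac12Q_0\bullet Y+\tfrac32\eta,\qquad|x-x'|\le2\eta,\quad\text{where }x'=\mathbb E[\mu\mid G].$$

Draw $(\mu,F)$ conditionally on $G$, take $\xi$ from Lemma 2.2, and let $y'=\mu\pm\xi$ with a uniformly random sign. Then

$$\mathbb Ey'=x',\qquad g_i(y')\le\tfrac32\eta,\qquad\mathbb Ef(y')\le\tfrac12Q_0\bullet Y+\tfrac52\eta.$$

Now let $y=y'+x-x'$, so that $\mathbb Ey=x$. Since $|y'|^2\le1+3\eta$ and $\eta\le1/16$, both $y'$ and $y$ lie in the ball of radius 2. On that ball $|\nabla g_i|\le3$ and $|\nabla f|\le2$. Therefore

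$$g_i(y)\le\tfrac32\eta+6\eta\le\varepsilon,\qquad\mathbb Ef(y)\le\tfrac12Q_0\bullet Y+\tfrac52\eta+4\eta\le\tfrac12Q_0\bullet Y+\varepsilon.$$

The claim follows from (1). □

*Proof of Theorem 2.1* Let $y\in X$. For $w=v_1\cdots v_t$, set

$$Z_w=\pi_y(v_1)\cdots\pi_y(v_t)\begin{pmatrix}yy^\top&y\\y^\top&1\end{pmatrix}.$$

Then (5) holds because $y\in X$, and (6) holds by Lemma 2.1(ii). This proves property (a).

For property (b), take any feasible tree. By Lemma 2.3 it is enough to find a flat decomposition of $(x_\emptyset,Y_\emptyset)$.

The constraint $i=1$ in (5) reads $\operatorname{tr}Y_w\le\lambda_w$. Thus $Z_w=0$ when $\lambda_w=0$, and we discard such nodes. At the other nodes let

$$\mu_w=x_w/\lambda_w,\qquad\Sigma_w=Y_w/\lambda_w-\mu_w\mu_w^\top.$$

Then (5) gives

$$\Sigma_w\succeq0,\qquad|\mu_w|^2+\operatorname{tr}\Sigma_w\le1,\qquad g_i(\mu_w)+\tfrac12Q_i\bullet\Sigma_w\le0.\tag{7}$$

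For an internal node, define

$$F_w=\sum_v\frac{\lambda_{wv}}{\lambda_w}\Sigma_{wv},\qquad D_w=\sum_v\frac{\lambda_{wv}}{\lambda_w}(\mu_{wv}-\mu_w)(\mu_{wv}-\mu_w)^\top.$$

The term indexed by $v$ in the inequality of (6) equals $\lambda_{wv}[\Sigma_{wv}+(\mu_{wv}-v)(\mu_{wv}-v)^\top]$. Hence the two parts of (6) give

$$\Sigma_w=F_w+D_w,\qquad0\preceq F_w\preceq\tfrac4sI.\tag{8}$$

Let $W_0=\emptyset,W_1,\dots,W_T$ be the random path that moves from $w$ to $wv$ with probability $\lambda_{wv}/\lambda_w$. By (6), $Z_{W_t}/\lambda_{W_t}$ is a martingale. Thus, for every stopping time $\tau\le T$,

$$x_\emptyset=\mathbb E\,\mu_{W_\tau},\qquad Y_\emptyset=\mathbb E\left[\mu_{W_\tau}\mu_{W_\tau}^\top+\Sigma_{W_\tau}\right].\tag{9}$$

We let $\tau$ be the first $t<T$ with $\operatorname{tr}D_{W_t}\le\eta$, and $\tau=T$ if there is no such $t$. On the event $\tau>t$, (7) and (8) imply

$$\mathbb E[\operatorname{tr}\Sigma_{W_{t+1}}\mid W_t]=\operatorname{tr}\Sigma_{W_t}-\operatorname{tr}D_{W_t}\le(1-\eta)\operatorname{tr}\Sigma_{W_t}.$$

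By induction, $\mathbb E[\mathbf 1_{\tau\ge t}\operatorname{tr}\Sigma_{W_t}]\le(1-\eta)^t$. If $\tau=T$, then $\operatorname{tr}\Sigma_{W_{T-1}}\ge\operatorname{tr}D_{W_{T-1}}>\eta$. By the choice of $T$,

$$\mathbb P(\tau=T)\le\eta^{-1}(1-\eta)^{T-1}\le\eta.$$

Let $G=\{\tau<T\}$ and $\mu=\mu_{W_\tau}$. Set $F=F_{W_\tau}$ on $G$, and $F=\Sigma_{W_T}$ otherwise. The first condition of a flat decomposition follows from (7)–(9). The second holds because

$$Y_\emptyset-\mathbb E[\mu\mu^\top+F]=\mathbb E[\mathbf 1_GD_{W_\tau}].$$

For the third, on $G$ we have $F\preceq\frac4sI\preceq\delta I$ and, by (7),

$$g_i(\mu)+\tfrac12Q_i\bullet F\le-\tfrac12Q_i\bullet D_{W_\tau}\le\eta/2.$$

This proves (b). Finally, for the least admissible $s$ we have $\#V\le n^4(2K)^{O(\varepsilon^{-2})}$, which gives the bound on the size. □

### 2.3 The dual problem

We call a quadratic function $\phi$ *certified* if there are matrices $\Gamma_w\succeq0$ at the internal nodes and vectors $\nu_w\in\mathbb R^K_+$ at the leaves with the following property. For each leaf $w=v_1\cdots v_T$ and all $y\in\mathbb R^n$,

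$$\phi(y)+\sum_{i=1}^K\nu_{w,i}\,g_i(y)+\sum_{t=1}^T\left[(y-v_t)^\top\Gamma_{v_1\cdots v_{t-1}}(y-v_t)-\tfrac4s\operatorname{tr}\Gamma_{v_1\cdots v_{t-1}}\right]\ge0.\tag{10}$$

For each leaf, (10) is one linear matrix inequality of order $n+1$ in the multipliers and the coefficients of $\phi$.

**Proposition 2.1** *Under Assumption 2.1:*

(i) *every certified function is nonnegative on $X$;*

(ii) *$U^{s,T}(x)=\sup\{\ell(x):\ \ell\text{ is affine and }f-\ell\text{ is certified}\}$;*

(iii) *if $\mathcal R^{s,T}$ is $\varepsilon$-tight, then every quadratic function that has a Hessian of norm at most one and is greater than $\varepsilon$ on $X_\varepsilon$ is certified.*

*Proof* For (i), let $y\in X$. By Lemma 2.1(i) we can choose $v_1,\dots,v_T$ in turn so that every bracket in (10) is nonpositive. Then (10) gives $\phi(y)\ge0$.

The problem in (ii) is the conic dual of (3). It is strictly feasible: take $\Gamma_w=I$, $\nu_{w,i}=1$ for $i\ge2$, $\nu_{w,1}$ large, and $\ell$ a sufficiently negative constant. So there is no duality gap.

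By the same argument, $\sup\{\gamma:\phi-\gamma\text{ is certified}\}$ is the infimum over $\mathcal R^{s,T}$ of the linearization of $\phi$. Under the hypotheses of (iii), property (b) shows that this value is at least $\min_{X_\varepsilon}\phi-\varepsilon>0$. Hence $\phi$ is certified. □

**Remark 2.2** As in [2], the optimization involves auxiliary convex quadratic forms. Here, however, each form is shifted to a center that depends on $y$. The auxiliary function is thus a minimum of convex quadratics. It is in general nonconvex, so the linearization argument of [2, Proposition 3.1] does not apply to it.

### 2.4 Some cases with stronger guarantees

#### 2.4.1 A ball and linear constraints

For a ball and linear constraints, [2] shows that the Shor underestimator is the envelope under a rank condition. Without any such condition, a tree of logarithmic depth gives an $\varepsilon$-tight relaxation.

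**Theorem 2.2** *Let Assumption 2.1 hold, with $Q_i=0$ for $i\ge2$, and let $J=\lceil\log_2(1/\eta)\rceil$. Then $\mathcal R^{s,T}$ is $\varepsilon$-tight whenever $s\ge256J\eta^{-2}\ln(5K)$ and $T\ge J$. For the least such $s$ and $T$, the size is at most*

$$n^{C\ln(1/\varepsilon)}\,(2K)^{C\varepsilon^{-2}\ln^2(1/\varepsilon)}.$$

*Proof* Property (a) and relations (7)–(9) hold as before. We change the stopping rule.

Let $w$ be an internal node. Call a child $u$ *small* if $\operatorname{tr}\Sigma_u\le\eta$. Divide the other children of $w$ into $J$ classes, according to the interval $(2^{-j},2^{1-j}]$, $j=1,\dots,J$, that contains $\operatorname{tr}\Sigma_u$. Call a class *heavy* if the path moves from $w$ into it with probability at least $1/(2J)$.

We stop the path as soon as it enters a small child or a heavy class. Let $G$ be the event that this happens; otherwise set $\tau=T$. At each step the path continues with probability at most $1/2$. Hence $\mathbb P(G)\ge1-2^{-J}\ge1-\eta$.

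Let $u=W_\tau$ and $\mu=\mu_u$. Outside $G$ set $F=\Sigma_u$. If the path stops at a small child, set $F=0$. If it stops in a heavy class, let $\bar\Sigma$ be the average of the matrices $\Sigma_{u'}$ over that class, with weights proportional to $\lambda_{u'}$, and set

$$F=\frac{\operatorname{tr}\Sigma_u}{\operatorname{tr}\bar\Sigma}\,\bar\Sigma.$$

By (8), $\bar\Sigma\preceq2J\cdot\frac4sI$. Traces within a class differ by a factor of at most 2, so $F\preceq\frac{16J}sI\preceq\delta I$. Moreover, $\operatorname{tr}F=\operatorname{tr}\Sigma_u$, and the average of $F$ over the class is $\bar\Sigma$.

By (9), it follows that $Y_\emptyset-\mathbb E[\mu\mu^\top+F]$ is the contribution of the small children alone. It is positive semidefinite, with trace at most $\eta$. The constraints involve $F$ only through its trace, and $\operatorname{tr}F\le\operatorname{tr}\Sigma_u$ in all cases. So (7) gives $|\mu|^2+\operatorname{tr}F\le1$ and $g_i(\mu)+\frac12Q_i\bullet F\le0$.

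We have found a flat decomposition, and Lemma 2.3 applies. The size is estimated as before. □

#### 2.4.2 Convex constraints

For convex constraints with a strictly feasible point, $X_\varepsilon$ can be removed from the guarantee at points away from the boundary.

**Corollary 2.1** *Let Assumption 2.1 hold and let $U$ satisfy (2). Suppose that all $g_i$ are convex, and that $g_i(x_0)\le-\rho<0$ for some $x_0$ and all $i$. For $0<\kappa\le1$ and $x\in x_0+(1-\kappa)(X-x_0)$,*

$$0\le Conv_{f,X}(x)-U(x)\le\frac{6\varepsilon}{\rho\kappa}.$$

*Proof* Let $\theta=\rho/(\rho+\varepsilon)$. By convexity, the map $y\mapsto x_0+\theta(y-x_0)$ sends $X_\varepsilon$ into $X$. Since $|y|\le\sqrt2$ on $X_\varepsilon$, it changes $f$ by at most $4(1-\theta)\le4\varepsilon/\rho$. If $x'$ is the image of $x$, then (1) gives

$$Conv_{f,X}(x')\le Conv_{f,X_\varepsilon}(x)+4\varepsilon/\rho.$$

Write $x=x_0+(1-\kappa)(z-x_0)$ with $z\in X$. Then $x=(1-\beta)x'+\beta z$, where

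$$\beta=\frac{(1-\kappa)(1-\theta)}{1-\theta(1-\kappa)}\le\frac{\varepsilon}{\rho\kappa}.$$

Since $|f|\le\frac12$ on $X$, we get $Conv_{f,X}(x)\le Conv_{f,X}(x')+\beta$. The claim follows from (2) and $\rho\kappa\le1$. □

## 3 Lower bounds

Both lower bounds come from one family of instances. Its region is a box, described by many redundant inequalities so that $X_\varepsilon$ stays close to it.

### 3.1 A family of hard instances

A *pseudo-expectation* of even degree $d$ is a linear functional $L$ on the real functions on $\{\pm1\}^m$ such that $L(1)=1$ and $L(h^2)\ge0$ for all polynomials $h$ of degree at most $d/2$.

We use the following theorem of Grigoriev [18] and Schoenebeck [19]. There are a positive integer $D$ and a constant $\beta_0>0$ such that, for all large $q$, some system of $M=Dq$ equations $z_az_bz_c=\sigma_e$, with $\sigma_e=\pm1$, in $q$ variables has two properties:

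- no point of $\{\pm1\}^q$ satisfies more than $3M/5$ of the equations;
- some pseudo-expectation $L_0$ of degree at least $\beta_0q$ has $L_0(z_az_bz_c)=\sigma_e$ for every equation.

A standard kind of reduction turns this system into a quadratic form. We give the details because we need to control the spectral norm.

**Lemma 3.1** *There is $\beta>0$ with the following property. For all large $m$ there are a symmetric $m\times m$ matrix $A$, with zero diagonal and $\|A\|\le1$, and a pseudo-expectation $L$ of degree $d\in[\beta m,m]$, such that $L(u_j)=0$ for all $j$ and*

$$L(u^\top Au)\le a^*-\frac m{100},\qquad\text{where }a^*=\min_{u\in\{\pm1\}^m}u^\top Au.$$

*Proof* Take $q=\lfloor m/(5D)\rfloor$, so that $m/6\le M\le m/5$ for large $m$. For each equation $e$ we introduce five variables $u_{e0},\dots,u_{e4}$, where $u_{e1},u_{e2},u_{e3}$ are copies of the variables occurring in $e$. The other $m-5M$ variables are unused.

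The copies of each original variable form a group, and the variables $u_{e0}$ form one more group. Let $\bar u_H$ be the average over a group $H$, and define

$$P(u)=\sum_e\left(u_{e1}+u_{e2}+u_{e3}-\sigma_eu_{e0}-2u_{e4}\right)^2+\sum_H\sum_{j\in H}(u_j-\bar u_H)^2.$$

The matrix $B$ of this form satisfies $0\preceq B\preceq9I$. So $A=(B-\operatorname{Diag}B)/9$ has norm at most one, and $P-9u^\top Au$ is constant on the cube.

On the cube, $t_e=u_{e1}+u_{e2}+u_{e3}-\sigma_eu_{e0}$ equals $\pm2$ if $u_{e0}u_{e1}u_{e2}u_{e3}=\sigma_e$. Otherwise $t_e\in\{0,\pm4\}$, and the square indexed by $e$ is at least 4. A group with $j$ entries in the minority contributes at least $2j$ to $P$.

Give each original variable the majority value of its group, multiplied by the majority value of the $u_{e0}$. This assignment violates at least $2M/5$ equations. Each of them has a square of at least 4 or contains a minority entry. Hence $P\ge4M/5$ on the cube.

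Now map $z\in\{\pm1\}^q$ to $u\in\{\pm1\}^m$ as follows. Copy the variables, set $u_{e0}$ and the unused variables to 1, and set $u_{e4}=1$ if $t_e\ge0$ and $u_{e4}=-1$ otherwise. Every coordinate of this map has degree at most 3. So it carries $L_0$ to a pseudo-expectation $L$ of degree $\Omega(m)$.

Under this map, $P$ becomes $\sum_e2(1-\sigma_ez_az_bz_c)$, so $L(P)=0$. Thus $a^*-L(u^\top Au)\ge4M/45\ge m/100$. Averaging $L$ with its image under $u\mapsto-u$ makes $L(u_j)=0$. □

Let $\varepsilon$ be small, $K\ge\varepsilon^{-4}$, and let $\Lambda$ be a positive integer with $2000\varepsilon\Lambda\le1$. We set

$$b=\lfloor\log_{13}\sqrt K\rfloor,\qquad m=b\left\lfloor(2000\varepsilon\Lambda)^{-2}\right\rfloor,\qquad N=\Lambda m.$$

Note that $m=\Theta(\varepsilon^{-2}\Lambda^{-2}\ln K)$ and $N\le\varepsilon^{-2}\ln K$. Let $n\ge N$, and split the first $N$ coordinates into blocks of length $b$. Besides $g_1$, we impose

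$$\frac1{2\sqrt b}\left(z^\top x-\frac{1}{\sqrt N}\sum_j|z_j|\right)\le0\tag{11}$$

for every nonzero integer vector $z$ that is supported in one block and has $|z|^2\le4b$. A similar blockwise construction is used in [20] to approximate a ball by polytopes.

These constraints satisfy Assumption 2.1. By (4), there are at most $1+(N/b)13^b\le K$ constraints in all. The inequalities (11) say exactly that $|x_j|\le N^{-1/2}$ for $j\le N$.

For each $m$-element subset $S$ of $\{1,\dots,N\}$, let $f_S(x)=\frac12x_S^\top Ax_S$, with $A$ from Lemma 3.1.

**Lemma 3.2** *For each such $S$,*

$$\min_{X_\varepsilon}f_S-\varepsilon\ \ge\ \frac{a^*-m/200}{2N}.$$

*Proof* Let $x\in X_\varepsilon$, and let $x'$ be obtained by clipping its first $N$ coordinates to $[-N^{-1/2},N^{-1/2}]$. Let $\omega$ be the restriction of $x-x'$ to one block, and suppose $\omega\ne0$. Let $z$ be the vector $2\sqrt b\,\omega/|\omega|$ rounded toward zero. Then $|z|^2\le4b$ and

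$$z^\top x-\frac1{\sqrt N}\sum_j|z_j|=z^\top\omega\ge2\sqrt b\,|\omega|-\sum_j|\omega_j|\ge\sqrt b\,|\omega|.$$

So $z\ne0$, and the relaxed constraint (11) gives $|\omega|\le2\varepsilon$. Summing over the blocks,

$$|x-x'|\le2\varepsilon\sqrt{N/b}\le10^{-3}\Lambda^{-1/2}.$$

The matrix $A$ has zero diagonal, so $f_S$ attains its minimum over the box at a vertex, and $f_S(x')\ge a^*/(2N)$. Also $|x'_S|\le\Lambda^{-1/2}$. Therefore

$$f_S(x)-\varepsilon\ge\frac{a^*}{2N}-\frac1\Lambda\left(\frac1{10^3}+\frac1{2\cdot10^6}+\frac1{2000}\right)\ge\frac{a^*}{2N}-\frac1{400\Lambda}.$$

Since $\Lambda=N/m$, this is the claim. □

### 3.2 Sum-of-squares underestimators

The underestimator of order $r$ of Laraki and Lasserre [5] is

$$f^r(x)=\sup\Big\{\ell(x):\ \ell\text{ affine},\ \ f-\ell=\sigma_0-\sum_{i}\sigma_ig_i\Big\},$$

where the $\sigma_i$ are sums of squares, and $\sigma_0$ and the products $\sigma_ig_i$ have degree at most $2r$. By [2, Proposition 3.1], its value on $X$ does not change when sos-convex terms are added to $\ell$.

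**Theorem 3.1** *There are $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $K\ge\varepsilon^{-4}$ and $n\ge\varepsilon^{-2}\ln K$. Then some instance satisfying Assumption 2.1, with at most $K$ constraints, all linear except $g_1$, has $0\in X$ and*

$$f^r(0)<Conv_{f,X_\varepsilon}(0)-\varepsilon\qquad\text{for all }r\le c\,\varepsilon^{-2}\ln K.$$

*Proof* Take $\Lambda=1$, so that $N=m$, and let $f=f_S$ with $S=\{1,\dots,m\}$. Substitute $x=(u/\sqrt m,0)$ with $u\in\{\pm1\}^m$. Then $g_1$ vanishes, and every other $-g_i$ is a nonnegative combination of the functions $1\pm u_j=\frac12(1\pm u_j)^2$.

If $2r\le d$, it follows that $L(\sigma_0)\ge0$ and $L(-\sigma_ig_i)\ge0$. Since $L(u_j)=0$, every feasible $\ell$ satisfies

$$\ell(0)=L(\ell)\le L(f)\le\frac{a^*-m/100}{2m}.$$

By Lemma 3.2, the right-hand side is strictly less than $\min_{X_\varepsilon}f-\varepsilon$, which is at most $Conv_{f,X_\varepsilon}(0)-\varepsilon$. Finally, $d\ge\beta m=\Omega(\varepsilon^{-2}\ln K)$. □

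The program defining $f^r$ contains a matrix of order $\binom{n+r}r$. For fixed $\varepsilon\le\varepsilon_0$ and $K=n\to\infty$, it therefore needs size $n^{\Omega(\log n)}$ to satisfy (2), whereas $U^{s,T}$ needs size $n^{O(1)}$. This comparison concerns the hierarchy as defined above. We make no claim about variants that exploit the sparsity of a particular instance.

### 3.3 Arbitrary semidefinite relaxations

The *psd rank* of a nonnegative matrix is the least $k$ such that its entries can be written as $A_i\bullet B_j$ with $A_i,B_j\succeq0$ of order $k$. For $\phi:\{\pm1\}^m\to[0,1]$, let $M_N^\phi$ be the matrix with entries $\phi(u_S)$, whose rows are indexed by the $m$-element subsets $S$ of $\{1,\dots,N\}$ and whose columns are indexed by $u\in\{\pm1\}^N$. Let $\mathcal T_\rho$ be the operator that multiplies each multilinear monomial of degree $j$ by $\rho^j$.

We use the following result of Kothari and Lin [21, Theorem 1.10], which strengthens one of Lee, Raghavendra and Steurer [22]. Let $L$ be a pseudo-expectation of degree $d\le m$, written as $L(h)=\mathbb E[\mathcal Dh]$ for a function $\mathcal D$ and the uniform distribution on the cube. Suppose that $L(\mathcal T_\rho\phi)<-\gamma$, where $\rho\in(0,1)$ and $\gamma\in(0,1]$. Then, for $N\ge2m$ and every integer $p$ with $2\le p\le\lceil d/4\rceil$,

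$$\operatorname{rank}_{\rm psd}M_N^\phi\ \ge\ \left(\frac{Nd\log(1/\rho)}{C_0\,mp\log^2p}\right)^{p/2}\frac{\gamma}{2\|\mathcal D\|_\infty\sqrt{\mathbb E\phi}},\tag{12}$$

where $C_0$ is an absolute constant.

**Theorem 3.2** *There are $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{-4}\le K\le e^{1/\varepsilon}$. Then there is a system of at most $K$ constraints in $n\le K$ variables, satisfying Assumption 2.1 and all linear except $g_1$, for which every $\varepsilon$-tight relaxation has size at least*

$$K^{\,c\,\varepsilon^{-2}/\ln^4(1/\varepsilon)}.$$

*Proof* Take the constraints (11) with $\Lambda=\lceil C_1\ln^2(1/\varepsilon)\rceil$ and $n=N$, where the constant $C_1$ is chosen below. For small $\varepsilon$ we have $2000\varepsilon\Lambda\le1$ and $m\le N\le\varepsilon^{-3}\le K$. Let

$$\phi(u)=\frac{u^\top Au-a^*+m/200}{3m},$$

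which takes values in $[0,1]$ on the cube.

Let $\mathcal R$ be an $\varepsilon$-tight relaxation of size $k$, and let $Q_S$ be the Hessian of $f_S$. By property (b) and Lemma 3.2, the affine function

$$\tfrac12Q_S\bullet Y-\frac{a^*-m/200}{2N}$$

is nonnegative on $\mathcal R$. By property (a), $\mathcal R$ contains $(y,yy^\top)$ for each $y=u/\sqrt N$ with $u\in\{\pm1\}^N$. At that point the function equals $\frac{3m}{2N}\phi(u_S)$.

We now use the usual factorization argument [23]. After restricting to the smallest face of the semidefinite cone that contains the affine section, Slater's condition holds. By duality, every affine function that is nonnegative on the section has the form $B\bullet Z+c'$ there, with $B\succeq0$ and $c'\ge0$. Hence $\operatorname{rank}_{\rm psd}M_N^\phi\le k+1$.

It remains to apply (12). Choose $\rho$ with $1-\rho^2=1/400$. Since $I+A\succeq0$, we have $L(u^\top Au)\ge-m$. Lemma 3.1 then gives

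$$L(\mathcal T_\rho\phi)\le\frac1{3m}\left(-\frac m{100}+\frac m{400}+\frac m{200}\right)<-10^{-4}.$$

We may set $L$ to zero on the multilinear monomials of degree greater than $d$. On the other monomials $|L|\le1$, by the Cauchy–Schwarz inequality. Thus $\|\mathcal D\|_\infty\le2^m$.

Take $p=\lceil d/4\rceil$, so that $p/2\ge\beta m/8$. Since $p\le d\le m\le\varepsilon^{-3}$, the base in (12) is at least $8^{8/\beta}$ once $C_1$ is large enough. For small $\varepsilon$, and hence large $m$, we obtain

$$k+1\ge\frac{8^m}{10^4\,2^{m+1}}\ge2^m+1.$$

The claim follows from $m=\Theta(\varepsilon^{-2}\Lambda^{-2}\ln K)$. □

Theorems 2.2 and 3.2 together give the following.

**Corollary 3.1** *Let $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{-4}\le K\le e^{1/\varepsilon}$. Consider the systems satisfying Assumption 2.1 that consist of the ball and at most $K-1$ linear constraints in at most $K$ variables. The least size within which all of them have an $\varepsilon$-tight relaxation lies between*

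$$K^{\,c\,\varepsilon^{-2}/\ln^4(1/\varepsilon)}\qquad\text{and}\qquad K^{\,C\varepsilon^{-2}\ln^2(1/\varepsilon)},$$

*where $c,C>0$ are absolute constants.*

## 4 Conclusions and future work

For normalized quadratic problems in a ball, a fixed tolerance on the value and on the constraints is enough to give the convex envelope a semidefinite approximation of polynomial size. No condition on the number, rank, sparsity or convexity of the other constraints is needed, and one relaxation serves all objectives. The standard sum-of-squares hierarchy does not achieve this size. The gain comes from enlarging the class of auxiliary functions to minima of convex quadratics with fixed centers and variable Hessians.

Three questions remain open. For general quadratic constraints, the exponent of $K$ lies between $\varepsilon^{-2}$ and $\varepsilon^{-3}$, up to logarithmic factors, and we do not know its true order. Theorem 3.2 concerns relaxations that serve all objectives, so a description tailored to a single function might be smaller. Finally, (5)–(6) remain valid for any set of centers with the property in Lemma 2.1(ii), and it would be useful to know whether much smaller sets give good bounds in practice.
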